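\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=25mm]{geometry}
\usepackage[authoryear,round]{natbib}
\setlist{nosep,leftmargin=*}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Captive Consumers, Price Timing, and Complete Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Buyers who never compare products can enable a market to learn which product is better. We study a duopoly in which some consumers are captive to a default seller, while the others can pay for access to the rival and a signal with finitely many values. Prices stay in place between random resets. In a covered market with continuous prices and synchronized resets, every stationary Markov equilibrium generates information until a signal is worth no more than its cost to an indifferent buyer. Such equilibria exist when ties can be settled by a public lottery. Free comparison therefore reveals quality, for every captive share strictly between zero and one and all discount and reset rates. If at least half of consumers are captive, the posterior error after $n$ resets is then $n^{-1+o(1)}$. With staggered and sufficiently infrequent resets, cheap comparison, and a fixed tie convention, beliefs instead stay bounded away from certainty in every equilibrium. The contrast survives voluntary participation when few consumers can compare and resets are infrequent.
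\end{abstract}

\section{Introduction}\label{sec:intro}

A buyer who never compares products adds nothing to what the market knows. Her purchase also makes the purchases of informed buyers harder to read. It is natural to conclude that such buyers obstruct learning. But they also change how firms set prices. A seller with customers of its own keeps a positive margin even when its product is thought to be inferior. It therefore has a reason to pursue any buyer who is close to indifferent, and it is the choices of these buyers that reveal private signals.

This paper asks whether that force is strong enough to reveal quality. We start from \citet{LA2026}, in which consumers have a default seller, comparison provides rival access and a signal, and firms revise prices at random dates. They construct equilibria in which purchases can become uninformative. At fixed prices, they also determine how quickly a few consumers with low comparison costs move beliefs out of a small interval. They leave open how firms respond to these consumers and whether quality is ever revealed. We address both questions in a version of their economy with no switching costs and two kinds of consumers: captives, who never compare, and inspectors, who can compare at a common cost. In the baseline, everyone buys and a firm cannot post a price above its product's expected value.

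Our first result concerns firms that reset their prices at the same dates. In every stationary Markov equilibrium with continuous prices, learning continues until a signal is worth no more than its cost to an indifferent buyer. If comparison is free, the public belief converges to the truth. This holds for every informative signal with finitely many values, every captive share strictly between zero and one, and all discount and reset rates. If learning stopped earlier, one firm would be earning only what it can guarantee from its captives, and an arbitrarily small cut would bring it some inspectors. News cannot lower that firm's expected continuation value, so it would make the cut.

We next let the firms reset at independent dates. If resets are sufficiently infrequent, comparison is cheap, and ties follow a fixed convention, beliefs stay in a compact subinterval of $(0,1)$ in every equilibrium. A firm that sees its rival's price can undercut by enough to attract inspectors whatever their signals, and at extreme beliefs this costs very little. The timing of price changes thus decides whether the market learns, although each firm changes its price equally often in the two economies.

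Our third result gives the speed of learning under synchronized resets when comparison is free and the inspector share $\eps$ is at most one half. The posterior probability of the wrong ranking after $n$ resets is $n^{-1+o(1)}$. Its sum over the first $n$ resets is of order $\eps^{-1}\log n$ when buyers' defaults are hidden, and of order $\log n$ when they are observed. Finally, we restore the outside option and remove the price ceiling. The first result then holds for all parameters if both firms reprice before every buyer. With installed prices, the contrast between the two timings holds when inspectors are rare and resets are infrequent.

With fixed prices and common preferences, bounded signals prevent complete learning \citep{BHW1992,SS2000}. With finite signals, monopoly pricing does not restore it \citep{Bose2006,Bose2008}. In a duopoly, the favored firm eventually prices its rival out of the market, as in the static analysis of \citet{MO2001}. \citet{AKS2022} show that a duopoly learns from bounded signals exactly when they have vanishing margins, meaning that the density of private beliefs vanishes at the ends of its support. No finite signal has this property. Adding any positive share of captives to such a market reverses the conclusion for finite signals, in every Markov equilibrium.

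There are other routes to learning. \citet{Sayedi2018} finds equilibria without cascades, and rules out wrong cascades, in a different duopoly model with dynamic pricing. Competitive market makers keep trades informative in \citet{AZ1998}, and sufficiently diverse tastes do so in \citet{GPR2006}. In the search model of \citet{MFP2016}, learning requires costs that are not bounded away from zero. \citet{Peres2020} show that the best error rate is attained when agent $n$ is made to follow her signal with probability of order $1/n$. Here profit-maximizing prices produce informative spells with the same exponent.

The pricing game builds on \citet{Varian1980} and \citet{Narasimhan1988}. A firm must beat its rival by a margin to attract all inspectors, which relates the game to the contests of \citet{CG2000} and \citet{GKR2022}. The alternating mass points that appear in our first proof resemble equilibria in the former paper. Undercutting an installed price is familiar from \citet{MT1988}, and our existence proof adapts the method of \citet{SZ1990}.

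The analysis relies on finite signals and on the two-type population. The results for synchronized resets concern Markov equilibria. For staggered resets we establish existence only on finite price menus, so we also give the comparison on such menus.

Section~\ref{sec:model} describes the economy. Sections~\ref{sec:sync} and~\ref{sec:stag} treat the two timings, Section~\ref{sec:speed} derives the speed of learning, and Section~\ref{sec:vol} allows consumers to exit. Section~\ref{sec:conclusion} closes with open questions.

\section{Environment}\label{sec:model}

\subsection{Quality, consumers, and comparison}

Firms $A$ and $B$ produce at no cost. A fixed state $\theta\in\{A,B\}$ names the better product, which is worth $v_H$. The other is worth $v_L$, where $0<v_L<v_H$ and $\Delta=v_H-v_L$. The firms know only the public history. When the public probability of state $A$ is $\mu$, expected values are
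\[
 R_A(\mu)=v_L+\Delta\mu,\qquad R_B(\mu)=v_H-\Delta\mu .
\]
The prior $\mu_0$ is interior. Throughout, $j$ denotes the rival of firm $i$.

Consumers arrive at Poisson rate $\lambda$ and decide once. Each has a default seller, equally likely to be $A$ or $B$. Independently, she is an \emph{inspector} with probability $\eps\in(0,1)$ and a \emph{captive} otherwise. Each firm thus has a captive share $\phi=(1-\eps)/2$. Types are independent across consumers and of quality. A captive buys her default. An inspector sees both prices and the public history. She either buys her default or pays $c\ge0$ to observe a signal and choose between the products.

The signal takes finitely many values, at least two, with probabilities $f_\theta(s)\ge\pi>0$. Different values have different likelihood ratios, and signals are conditionally independent. Let $\mu_s$ be the posterior after $s$, and put $L=\max_s|\log(f_A(s)/f_B(s))|$.

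Until Section~\ref{sec:vol}, the market is \emph{covered}: every consumer buys, and a firm resetting at belief $\mu$ chooses a price in $[0,R_i(\mu)]$. The ceiling is the most a captive would pay if she knew the record as of the date the price was posted. We also consider the \emph{menu with tick $d>0$}, on which prices must in addition be multiples of $d$.

\subsection{Public information}

Arrivals, purchases, and prices are public. Types, comparison decisions, and signals are private. Defaults are hidden unless we say that they are observed.

A \emph{plan} specifies, for each default, whether an inspector compares and what she buys after each signal. It is \emph{informative} if the purchase depends on the signal for some default, and \emph{silent} otherwise. Firm $i$ \emph{wins}, and its rival \emph{loses}, if every inspector buys from $i$. A silent plan leaves the belief unchanged, and an informative plan changes it with positive probability. There are finitely many plans, so the possible changes in log odds form a finite set. The set $M$ of beliefs obtainable from $\mu_0$ by finitely many such changes is countable.

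It is convenient to describe a price by the \emph{offer} $u_i=R_i(\mu)-p_i$. Define
\begin{equation}
 w_A=2\Delta(\mu-\min_s\mu_s),\qquad
 w_B=2\Delta(\max_s\mu_s-\mu),\qquad w=w_A+w_B .
 \label{eq:window}
\end{equation}
Thus $w_i$ is the lead that firm $i$ needs to overcome its least favorable signal. Each $w_i$ lies between two positive multiples of $\mu(1-\mu)$. When offers are equal, the gross gain from comparing is
\begin{equation}
 I(\mu)=\Delta\,\E|\mu_s-\mu|
       =\Delta\,\mu(1-\mu)\sum_s|f_A(s)-f_B(s)| .
 \label{eq:I}
\end{equation}
Appendix~\ref{app:consumer} shows that, when $c<I(\mu)$, every optimal plan satisfies
\begin{equation}
\begin{array}{rcl}
 u_i-u_j>w_i&\Longrightarrow&\text{firm $i$ wins},\\
 u_i-u_j=w_i&\Longrightarrow&\text{firm $i$ wins or the plan is informative},\\
 -w_B<u_A-u_B<w_A&\Longrightarrow&\text{the plan is informative}.
\end{array}
\label{eq:three}
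\end{equation}
We call the open interval in the last line the \emph{window}.

\subsection{Installed prices and equilibrium}

Initial prices are inherited, and firms revise them at Poisson dates as in \citet{Calvo1983}. Resets are \emph{synchronized} if one clock of rate $\alpha>0$ lets both firms choose simultaneously. They are \emph{staggered} if each firm has its own clock of rate $\alpha$. Clocks are independent of one another and of everything else. A \emph{spell} is the interval between consecutive resets. Firms discount at rate $\rho>0$, and values are normalized so that a constant expected revenue per arrival is worth that amount.

Once prices are posted, an optimal plan is assigned to each belief in $M$ for the duration of the spell. The assignment involves a choice only when inspectors are indifferent. Under a \emph{fixed tie convention}, the plan is a function of the belief and the prices. More generally, a public lottery may select the assignment. Inspectors do not randomize privately.

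At a synchronized reset, the only payoff-relevant state is the belief. A \emph{stationary Markov equilibrium} specifies, at each $\mu\in M$, independent price distributions and a tie lottery depending measurably on the prices, such that neither firm gains from any deviation. Write $V_i(\mu)$ for the value at a reset, $\sigma_i$ for the distribution of offers, and $\iota(\mu)$ for the probability that the spell begins with an informative plan.

Fix prices and plans. Let $N$ be the number of arrivals before an independent exponential time of rate $\rho+\alpha$. Let $\mu'$ be the belief after $N$ arrivals, and $S_i$ the expected fraction of inspectors who buy from $i$ at $\mu'$. The firm's value is $[\rho p_i(\phi+\eps S_i)+\alpha\E V_i(\mu')]/(\rho+\alpha)$. Equivalently, it maximizes the expectation of
\begin{equation}
 U_i=p_i(\phi+\eps S_i)+b_i,\qquad
 b_i=\frac{\alpha}{\rho}\{\E V_i(\mu')-V_i(\mu)\}.
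 \label{eq:U}
\end{equation}
In equilibrium, the expected value of $U_i$ is at most $V_i(\mu)$ at every offer. We call an offer \emph{optimal} if equality holds, as it does $\sigma_i$-almost surely.

A spell that begins silent stays silent, so $b_i=0$. A spell that begins informative has
\begin{equation}
 \kappa\le S_i\le1-\kappa,\qquad \kappa=\frac{\pi}{2}\cdot\frac{\rho}{\lambda+\rho}.
 \label{eq:kappa}
\end{equation}
Indeed, each firm initially serves a fraction at least $\pi/2$ of inspectors, and $\Pp(N=0)\ge\rho/(\lambda+\rho)$. Finally, beliefs form a martingale and $R_i$ is affine. A firm can always post its ceiling and can never exceed it, so
\begin{equation}
 \phi R_i(\mu)\le V_i(\mu)\le(\phi+\eps)R_i(\mu).
 \label{eq:security}
\end{equation}

\section{Synchronized resets and the revelation of quality}\label{sec:sync}

\subsection{The limit of public beliefs}

The public belief converges almost surely. Let $\mu_\infty$ be its limit.

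\begin{proposition}\label{prop:sync}
Let the market be covered and resets synchronized. With continuous prices, a stationary Markov equilibrium exists, possibly using a tie lottery. In every such equilibrium,
\[
 I(\mu_\infty)\le c\quad\text{almost surely}.
\]
In particular, if $c=0$, then $\mu_\infty=\1\{\theta=A\}$ almost surely.

On a menu with tick $d$, a stationary Markov equilibrium exists under any fixed tie convention. If $d$ is sufficiently small, every stationary Markov equilibrium satisfies $I(\mu_\infty)\le\max\{c,\,2(2+\alpha/\rho)d/\kappa\}$ almost surely.
\end{proposition}

The threshold cannot be improved by more than a constant factor. No prices make purchases informative once $w(\mu)\le c$, and $w(\mu)$ is at most a constant times $I(\mu)$. The proposition and its proof apply equally when defaults are observed.

\subsection{Why silence cannot last}\label{sec:ladder}

We prove the claim about beliefs for continuous prices here. Appendix~\ref{app:existence} treats existence and finite menus. Suppose that $c<I(\mu)$ and $\iota(\mu)=0$ at some $\mu\in M$.

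First, each firm uses finitely many offers. No pair in the product of the two supports has its difference in the window, since nearby pairs would then be informative and have positive probability. For almost every offer $u$ of firm $i$, the outcome is almost surely silent, and \eqref{eq:three} gives
\begin{equation}
 V_i(\mu)=(R_i-u)\{\phi+\eps\,\sigma_j([0,u-w_i])\}.
 \label{eq:silent}
\end{equation}
Let $u'<u$ be points of the support with $u-u'<w$. The interval $(u'-w_i,u-w_i]$ is contained in $(u'-w_i,u'+w_j)$, where the rival has no mass. The two offers therefore give the same demand in \eqref{eq:silent} and cannot both satisfy it. Support points satisfying \eqref{eq:silent} are thus at least $w$ apart. They have probability one, so the support is finite.

Second, every positive offer of firm $i$ is exactly $w_i$ above an offer of its rival. Otherwise a slightly lower offer would win and lose against the same rival offers, at a higher price. The lowest offer made by either firm must therefore be zero. Say it belongs to $B$. Firm $A$ does not offer zero, since equal offers are informative. Its lowest offer is then $w_A+y$ for some offer $y$ of $B$. If $y$ were positive, $A$ would also use the lower offer $y-w_B$. Hence $A$ offers exactly $w_A$ with some probability $m>0$.

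Third, firm $B$ has a profitable deviation. Its zero offer never wins, so $V_B(\mu)=\phi R_B(\mu)$. By \eqref{eq:security} and the martingale property,
\[
 \E V_B(\mu')\ge\phi\,\E R_B(\mu')=V_B(\mu)
\]
at all prices. Thus $b_B\ge0$. An offer $x\in(0,w)$ is informative against $w_A$, and by \eqref{eq:kappa} it yields at least $(R_B-x)(\phi+\eps\kappa m)$. This exceeds $\phi R_B$ when $x$ is small, a contradiction.

It follows that $\iota(\mu)>0$ whenever $I(\mu)>c$. Now consider a path with $I(\mu_\infty)>c$. Its limit is interior, and changes in log odds belong to a finite set, so the belief is eventually constant at some $\mu\in M$ with $I(\mu)>c$. Each reset at that belief leads to a change with a fixed positive probability. Staying there forever therefore has probability zero. Since $M$ is countable, $I(\mu_\infty)\le c$ almost surely. If $c=0$, then $\mu_\infty\in\{0,1\}$. As $\mu_\infty$ is the conditional probability of state $A$ given the whole history, it equals $\1\{\theta=A\}$.

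\subsection{The role of captives}

Captives give the losing firm a positive margin, which makes additional sales valuable. They also give it a guaranteed value that is affine in the belief. A firm held to that guarantee cannot be hurt by information, however patient it is and however continuation values vary with the belief.

In \citet{LA2026}, a substantial cut can be deterred because bad news leaves the firm selling to its own customers at a low price. That cost is present here too. But the winning firm charges as much as it can while keeping all inspectors, so the cut needed to restart learning is arbitrarily small. Their silent equilibrium also survives synchronized resets. Its comparison cost, $0.3$, exceeds the largest value of $I$ at their parameters, $0.25$.

\section{Staggered resets and incomplete learning}\label{sec:stag}

Now let each firm choose its price while the rival's remains installed.

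\begin{proposition}\label{prop:stag}
Let the market be covered, resets staggered, and the tie convention fixed. Suppose that
\begin{equation}
 \frac{2\alpha}{\rho}<\kappa\,\frac{1-\eps}{1+\eps}.
 \label{eq:slow}
\end{equation}
There are $\bar c,\bar d,\underline\mu>0$ with the following property. If $c\le\bar c$, and prices are continuous or have tick $d\le\bar d$, then in every subgame perfect equilibrium the public belief almost surely stays in $[\underline\mu,1-\underline\mu]$ at all dates. On each menu, a stationary Markov equilibrium exists.
\end{proposition}

At an extreme belief the window is narrow. A firm that prices within it gives up a fraction at least $\kappa$ of inspectors, although a very small further cut would attract them all. It does better either to make that cut or to serve its captives at the ceiling. Condition \eqref{eq:slow} ensures that no continuation reward can make up the difference. Appendix~\ref{app:stag} gives the proof.

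Under synchronized resets, a firm would also like to avoid the window at extreme beliefs. It cannot do so because it does not know the price its rival is choosing.

On finite menus, the two propositions compare nonempty sets of equilibria under the same tie convention. As $c$ and $d$ vanish, the limiting belief approaches the truth under synchronized resets and stays a fixed distance from it under staggered resets. \citet{LA2026} use $\lambda=1$, $\rho=0.25$, and a binary signal of accuracy $0.75$. At these values $\kappa=0.025$, and \eqref{eq:slow} covers their range $\alpha\le0.001$ for every $\eps\le1/2$.

\section{Rare inspection and the speed of learning}\label{sec:speed}

Return to synchronized resets. Let $e_n$ be the public probability of the wrong state at the $n$th reset.

\begin{proposition}\label{prop:speed}
Let the market be covered, resets synchronized, and prices continuous. Suppose that $c=0$ and $\eps\le1/2$. There are constants $0<k<K$, independent of $\eps$ and of the equilibrium, such that every stationary Markov equilibrium, with hidden or observed defaults, satisfies
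\begin{equation}
 k\,\frac{\mu(1-\mu)}{\eps}\le\iota(\mu)\le K\,\frac{\mu(1-\mu)}{\eps}
 \label{eq:iota}
\end{equation}
for all $\mu\in M$ sufficiently close to zero or one. Almost surely, $\log e_n/\log n\to-1$, and for all sufficiently large $n$,
\begin{equation}
 \frac{e_1+\dots+e_n}{\log n}\in
 \begin{cases}
 [k/\eps,\,K/\eps]&\text{if defaults are hidden},\\
 [k,\,K]&\text{if defaults are observed}.
 \end{cases}
 \label{eq:cum}
\end{equation}
\end{proposition}

Firms' offers lie in a range of order $\eps$, and the window has width of order $\mu(1-\mu)$. Equation \eqref{eq:iota} says that offers fall in the window about as often as if they were spread evenly over that range. The proof in Appendix~\ref{app:speed} must rule out two other possibilities. Continuation values could reward or punish informative prices, and the two offer distributions could interlock so as to avoid the window almost entirely.

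At fixed prices, \citet{LA2026} find exit times of order $\eps^{-2}$ with hidden defaults and $\eps^{-1}$ with observed defaults. Their information rates still apply within an informative spell. In equilibrium, however, fewer inspectors also mean closer offers, which makes informative spells more frequent at a given extreme belief. This removes one power of $\eps$ in \eqref{eq:cum}. With observed defaults, the order of the cumulative error does not depend on the inspector share.

These statements are asymptotic. The belief beyond which \eqref{eq:iota} applies, and the date after which \eqref{eq:cum} holds, may depend on $\eps$ and on the equilibrium.

\section{Voluntary participation}\label{sec:vol}

Suppose now that all consumers observe the current history and may exit with a purchase payoff of zero, as in \citet{LA2026}. Exits are public, defaults are hidden, and firms may post any nonnegative price. Plans also specify participation, including that of captives. A price that captives accept when it is posted may now be rejected later in the spell.

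\begin{proposition}\label{prop:vol}
Let participation be voluntary.
\begin{enumerate}[label=(\alph*)]
\item Suppose both firms choose continuous prices simultaneously before every buyer, with any discount factor in $[0,1)$. A stationary Markov equilibrium exists, possibly using a tie lottery, and every such equilibrium has $I(\mu_\infty)\le c$ almost surely. This holds for every $\eps\in(0,1)$, and also when $v_L=0$.
\item With synchronized Poisson resets and continuous prices, the same conclusions hold when $\eps\le\bar\eps$ and $\alpha\le\bar\alpha$. The positive constants $\bar\eps$ and $\bar\alpha$ depend only on $v_L>0$, $v_H$, the signal, $\lambda$, and $\rho$.
\item With staggered resets, Proposition~\ref{prop:stag} holds under its remaining assumptions.
\end{enumerate}
\end{proposition}

With $c=0$ and $v_L=0$, part (a) is the market of \citet{AKS2022} with a finite signal and captives added. The captive share can be arbitrarily small. Part (b) needs more because an informative spell may now cost a firm its captives. When inspectors are rare and both groups of captives are buying, beliefs move slowly, and a small additional discount protects against this loss. The proofs are in Appendix~\ref{app:vol}.

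\section{Conclusion}\label{sec:conclusion}

Captive consumers dilute the information in each purchase, but they keep both firms competing for informed buyers. When prices are chosen simultaneously, this competition can reveal quality from signals that would otherwise produce a herd. When each firm responds to an installed price and resets are infrequent, the same competition lets learning stop. Revelation does not make every purchase efficient, since captives continue to buy the inferior product.

Three questions remain open. We have not characterized learning under frequent staggered resets, where a firm may be rewarded for sharing inspectors. We have not treated history-dependent strategies under synchronized resets. Nor have we covered continuously distributed signals or switching costs, under which a small cut need not produce a discrete gain in sales.

\appendix
\numberwithin{equation}{section}

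\section{Consumer choice and the movement of beliefs}\label{app:consumer}

\subsection{Optimal plans}

Bayes' rule gives $\mu_s-\mu=\mu(1-\mu)\{f_A(s)-f_B(s)\}/\Pp(s)$, with $\Pp(s)\in[\pi,1]$. This yields the second equality in \eqref{eq:I} and shows that each $w_i$ is of order $\mu(1-\mu)$.

Put $g=u_A-u_B$ and $\xi_s=2\Delta(\mu_s-\mu)$. After signal $s$, product $A$ has advantage $g+\xi_s$. The variable $\xi_s$ has mean zero, minimum $-w_A$, and maximum $w_B$. Moreover, $\E(\xi_s)_+=I(\mu)\le w$.

To prove \eqref{eq:three}, take $g\ge0$ by symmetry. An inspector with default $B$ gains $\E(g+\xi_s)_+\ge I(\mu)>c$ by comparing, so she compares. If $g<w_A$, she buys $A$ after the highest signal and $B$ after the lowest. If $g>w_A$, product $A$ is strictly better after every signal, and all inspectors buy it. If $g=w_A$, both default groups buy $A$ after the highest signal, so either $A$ wins or the plan is informative.

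For any $c$, an informative plan requires $g\in[-w_B,w_A]$. The gain from comparing is then at most $\max\{w_A,w_B\}<w$. Thus no optimal plan is informative when $w\le c$.

\subsection{The information in a purchase}\label{app:info}

For each default, the signals after which an inspector buys $A$ form an upper set in the likelihood ratio. Under an informative plan, at least one of these sets is nonempty and proper. Any such set is strictly more likely in state $A$. The probability of an $A$ purchase therefore differs between the states by an amount of order $\eps$.

Let $\eps\le1/2$. With hidden defaults, purchase probabilities lie in $[1/4,3/4]$. The Kullback--Leibler divergence between the state-conditional laws of one observation, in either direction, is then of order $\eps^2$ under any informative plan. With observed defaults, some switch has probability of order $\eps$ and a likelihood ratio bounded away from one. Writing the divergence between laws $P$ and $Q$ as the sum of the nonnegative terms $P\log(P/Q)-P+Q$ gives a lower bound of order $\eps$. Revealing the consumer's type, and the signal of an inspector, gives an upper bound of the same order. These are the rates found by \citet{LA2026} for a binary signal.

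Every observation changes log odds by at most $L$. At fixed prices, a plan can be informative only if the posterior that makes a buyer indifferent lies between $\min_s\mu_s$ and $\max_s\mu_s$. Public log odds must then lie in a fixed interval of length $2L$. Consequently, log odds move by at most $3L$ during a spell.

\section{Equilibrium existence and finite menus}\label{app:existence}

\subsection{Existence}\label{app:exist}

A discounted stochastic game with countably many states, finitely many players and actions, and bounded rewards has a stationary equilibrium \citep{Federgruen1978}. On a menu with a fixed tie convention, this result applies under both timings. The state is the belief under synchronized resets. Under staggered resets it also includes the mover and the rival's price.

Consider synchronized resets with continuous prices. Let $\chi$ denote an assignment of plans to beliefs in $M$. Assignments form a compact metric space in the product topology. For each $\mu$, let $E_\mu$ be the set of triples $(p_A,p_B,\chi)$ with feasible prices and plans that are optimal at those prices. This set is compact, because a plan's payoff is continuous in prices.

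Treat $V$ as a point of $[0,v_H]^{\{A,B\}\times M}$, again with the product topology. Then $U_i$ is jointly continuous in $(p_A,p_B,\chi,V)$. Truncating $N$ changes it by a uniformly small amount, and the truncated expression involves finitely many coordinates of $\chi$ and $V$.

Take equilibria on menus with ticks tending to zero. Along a diagonal subsequence, their values $V^n$ converge pointwise to some $V$, and the laws $\Lambda^n_\mu$ of $(p_A,p_B,\chi)$ converge weakly to a law $\Lambda_\mu$ on $E_\mu$ for every $\mu$. Prices are independent under $\Lambda_\mu$. Use their marginals as strategies and the conditional law of $\chi$ as the tie lottery, with any Borel selection of optimal plans on the exceptional null set. For every continuous function $f$,
\[
 \int f(p_i)\{U_i-V_i^n(\mu)\}\,d\Lambda^n_\mu=0,
\]
where $U_i$ is evaluated at $V^n$. Passing to the limit shows that the expected value of $U_i$ equals $V_i(\mu)$ at all prices outside a Borel set $Z_i$ of probability zero.

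It remains to deter prices in $Z_i$. Let $\underline U_i$ be the minimum of $U_i$ over assignments that are optimal at the given prices. By compactness, it is lower semicontinuous in prices and $V$, and has a Borel minimizer. Approximate any feasible $p_i$ by menu prices. Their expected payoffs are at most $V^n_i(\mu)$, so weak convergence shows that the expectation of $\underline U_i$ at $p_i$ is at most $V_i(\mu)$.

Whenever $p_i\in Z_i$ and $p_j\notin Z_j$, let the lottery select the minimizer for firm $i$. This does not change either firm's expected payoff at prices outside its exceptional set. No price now yields more than $V_i(\mu)$, and the prescribed prices attain it. Discounting implies that $V$ is the value of these strategies, and the one-step deviation principle shows that they form an equilibrium.

\subsection{Learning on a finite menu}

On a menu, the guarantee in \eqref{eq:security} becomes $V_i\ge\phi(R_i-d)$. Suppose that $c<I(\mu)$, $\iota(\mu)=0$, $w>2d$, and $6d\le v_L$.

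Let $y$ be the lowest offer used by either firm, say by $B$. It never wins, so $V_B(\mu)=\phi(R_B-y)$. Hence $y\le d$ and $b_B\ge-\alpha\phi d/\rho$ at all prices. Let $a\ge y+w_A$ be the lowest offer of $A$, used with probability $m$. Offers of $B$ below $a+w_B$ never win, so $y$ is the only one it uses. It follows that $a\le y+w_A+d$. Otherwise $a-d$ would still win against $y$ and lose against the rest.

Among the offers that win only against $y$, firm $A$ uses only $a$. If $y$ is the only offer of $B$, then $m=1$. Otherwise the next offer $y'\ge y+w$ of $B$ wins only against $a$, and $(R_B-y')(\phi+\eps m)=\phi(R_B-y)$. In either case,
\[
 \eps mR_B\ge\min\{\eps v_L,\phi w\}.
\]
The offer $y+2d$ is informative against $a$ and leaves a price of at least $R_B/2$. For it to be unprofitable, we need
\[
 \eps\kappa mR_B/2\le\phi d(2+\alpha/\rho).
\]
For small $d$, these inequalities imply $I(\mu)\le w\le2(2+\alpha/\rho)d/\kappa$. The same bound holds if $w\le2d$. The last paragraph of Section~\ref{sec:ladder} now completes the proof of Proposition~\ref{prop:sync}.

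\section{Reset incentives under staggering}\label{app:stag}

Let firm $i$ reset at a belief with $\min\{\mu,1-\mu\}\le\eta$, and put $R=R_i(\mu)$. In this appendix, $o(1)$ denotes a term that vanishes with $\eta+c+d$, uniformly over histories and equilibria. Set $d=0$ for continuous prices. Define $S_i$ with $2\alpha$ in place of $\alpha$, which preserves \eqref{eq:kappa}.

Whatever happens later, posting $p$ is worth at most
\begin{equation}
 \frac{\rho}{\rho+\alpha}\phi p+\frac{\alpha}{\rho+\alpha}\phi R
 +\frac{\rho}{\rho+2\alpha}\eps pS_i+\frac{2\alpha}{\rho+2\alpha}\eps R .
 \label{eq:upper}
\end{equation}
The first two terms bound revenue from captives before and after the firm's own next reset. The last two bound revenue from inspectors before and after the next reset by either firm. By posting $p$ and using its highest feasible price thereafter, the firm obtains at least the first three terms, less $d$.

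Put $\psi=\phi(\rho+2\alpha)/(\rho+\alpha)\ge\phi$, and call $p(\psi+\eps S_i)$ the \emph{score} of $p$. The two bounds show that an optimal price has a score within $2\alpha\eps R/\rho+o(1)$ of the highest feasible score.

Suppose $p$ induces an informative plan. Its score is at most $p(\psi+\eps-\eps\kappa)$. The highest feasible price scores at least $\psi R-o(1)$. Since $u_i-u_j\ge-w_j$, cutting $p$ by more than $w+c$ makes product $i$ better by more than $c$ after every signal. Such a cut wins, and scores $(\psi+\eps)p-o(1)$. If the cut is infeasible, then $p=o(1)$. In either case some price scores at least $H-o(1)$, where $H=\max\{\psi R,(\psi+\eps)p\}$. The score of $p$ falls short by at least
\[
 \frac{\eps\kappa H}{\psi+\eps}-o(1)
 \ge\eps\kappa R\,\frac{\phi}{\phi+\eps}-o(1)
 =\eps\kappa R\,\frac{1-\eps}{1+\eps}-o(1).
\]
By \eqref{eq:slow} and $R\ge v_L$, the price $p$ is not optimal when $\eta$, $c$, and $d$ are small enough.

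Fix such an $\eta<1/2$. Once a reset occurs at a belief outside $(\eta,1-\eta)$, that spell and all later spells are silent. Log odds move by at most $3L$ in one spell, so their absolute value never exceeds
\[
 \max\left\{\left|\log\frac{\mu_0}{1-\mu_0}\right|,\ \log\frac{1-\eta}{\eta}\right\}+3L .
\]
Together with Appendix~\ref{app:exist}, this proves Proposition~\ref{prop:stag}.

\section{The speed of learning}\label{app:speed}

Fix an equilibrium with $c=0$. Given an offer $u$ of firm $i$, let $W_i(u)$ be its probability of winning and $\iota_i(u)$ the probability of an informative plan. The mean of $\iota_i(u)$ under $\sigma_i$ is $\iota(\mu)$.

\subsection{Continuation values near certainty}

We show that $b_A$ and $b_B$ tend to zero, uniformly over prices and plans, as $\mu\to1$ in $M$. The case $\mu\to0$ is symmetric. Both terms are bounded. Since $\E(1-\mu')=1-\mu$, the belief $\mu'$ tends to one in probability, uniformly over prices and plans. It is therefore enough to show that $V_A$ and $V_B$ have limits.

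Take a sequence $\mu\to1$ along which $V_B$ tends to its upper limit. Along it, $b_B\le o(1)$ uniformly. By \eqref{eq:security} and $\phi+\eps<1$, the optimal prices of $B$ eventually exceed $\phi v_L$. Let $B$ draw its equilibrium price and subtract an independent amount uniform on $[\sqrt w,2\sqrt w]$. For $w<1$, every win or informative outcome becomes a win. The new outcome is informative with probability at most $\sqrt w$. By \eqref{eq:kappa}, the expected gain is at least $\eps\kappa\phi v_L\,\iota(\mu)-o(1)$. Hence $\iota(\mu)\to0$ along the sequence.

Let $Q_i$ be the set of optimal offers with $\iota_i(u)\le\sqrt{\iota(\mu)}$. Its probability tends to one, and the expected value of $b_i$ is uniformly $o(1)$ on it. Define
\[
 t_i=R_i-\frac{V_i(\mu)}{\phi+\eps}.
\]
Every offer in $Q_i$ is at most $t_i+o(1)$. By offering $\sup Q_i+2w$, the rival wins with probability tending to one, so $t_j\le t_i+o(1)$. If that offer is infeasible, the inequality follows from $t_j\le R_j$. Thus $t_A-t_B\to0$.

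An element of $Q_A\cup Q_B$ sufficiently close to the infimum of that set wins against no offer in the rival's set. Its owner $i$ has $V_i\le\phi R_i+o(1)$, and therefore $t_i\ge\eps v_L/(\phi+\eps)-o(1)$. On the other hand, \eqref{eq:security} gives $t_B\le\eps R_B/(\phi+\eps)$, and $R_B\to v_L$. Both $t_A$ and $t_B$ consequently tend to $\eps v_L/(\phi+\eps)$.

The upper limit of $V_B$ is thus $\phi v_L$. By \eqref{eq:security}, this is its limit. The preceding argument then applies to every sequence $\mu\to1$, and shows that $V_A\to(\phi+\eps)v_H-\eps v_L$.

\subsection{The probability of an informative spell}

Put $\omega=w/\eps$ and $\gamma=\kappa/2$, and note that $\phi\ge1/4$ and $1/2<\phi+\eps<1$. By the previous subsection and \eqref{eq:security}, the following hold when $\mu$ is close enough to zero or one: $\omega\le1$; $|b_i|\le\eps\gamma\phi v_L$; optimal prices are at least $\phi v_L+2w$; and optimal offers are at most $2\eps v_H$.

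At prices of at least $\phi v_L$, write $U_i=p_i(\phi+\eps\zeta)$ with $\zeta=S_i+b_i/(\eps p_i)$. Then $\zeta$ is one after a win, zero after a loss, and in $[\gamma,1-\gamma]$ after an informative outcome. Let $z_i(u)$ be its expectation, so that $W_i(u)\le z_i(u)\le W_i(u)+\iota_i(u)$. If $u$ is optimal, comparison with $u'$ gives
\[
 \eps(R_i-u')\{z_i(u')-z_i(u)\}\le(u'-u)\{\phi+\eps z_i(u)\}.
\]
With $K_1=4/v_L$ and $k_1=1/(4v_H)$, it follows that
\begin{align}
 z_i(u')-z_i(u)&\le K_1(u'-u)/\eps&&\text{for }u<u'\le u+2w,\label{eq:up}\\
 z_i(u)-z_i(u')&\ge k_1(u-u')/\eps&&\text{for }0\le u'<u.\label{eq:down}
\end{align}
Raising an offer by $2w$ preserves wins and turns informative outcomes into wins. Thus \eqref{eq:up} gives $\gamma\iota_i(u)\le2K_1\omega$, which proves the upper bound in \eqref{eq:iota}.

For the lower bound, suppose that $\iota(\mu)\le\eta^2\omega$ for a small constant $\eta>0$. Put $h=2\eta w/k_1$. Since $w_i/w$ is bounded away from zero, we may take $\eta$ so small that $4h<\min\{w_A,w_B\}$ at every belief. Call an optimal offer \emph{quiet} if $\iota_i(u)\le\eta\omega$. Quiet offers have probability at least $1-\eta$.

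Let $u'<u$ be quiet offers of firm $i$ with $u-u'<w$. If $u$ can win against a rival offer, then $u'$ cannot lose against it. Hence $W_i(u)\le W_i(u')+\iota_i(u')$ and $z_i(u)-z_i(u')\le2\eta\omega$. By \eqref{eq:down}, $u-u'\le h$. The quiet offers above $h$ therefore split into clusters of diameter at most $h$, at least $w$ apart. There are at most $2v_H/\omega+1$ clusters.

For each cluster $C$, choose $u\in C$ and put $J_C=[u-w_i-h,\,u-w_i]$. These intervals are disjoint. By \eqref{eq:down} and \eqref{eq:three},
\[
 2\eta\omega\le z_i(u)-z_i(u-h)\le\eta\omega+\sigma_j(J_C),
\]
so $\sigma_j(J_C)\ge\eta\omega$. Let $y\in J_C$ be an optimal offer of the rival. Every offer in $C$ exceeds $y$ by an amount in $[w_i-h,w_i+2h]$. Thus $y$ wins against none of them, and $y+3h$ is informative against all of them. The offer $y+3h$ also preserves every win of $y$. Hence $z_j(y+3h)\ge W_j(y)+\gamma\sigma_i(C)$, and \eqref{eq:up} gives
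\[
 \gamma\sigma_i(C)\le\iota_j(y)+3K_1h/\eps .
\]
Average over $y\in J_C$ under $\sigma_j$ and sum over clusters:
\[
 \gamma\sum_C\sigma_i(C)
 \le\frac{\iota(\mu)}{\eta\omega}+\left(\frac{2v_H}{\omega}+1\right)\frac{6K_1\eta\omega}{k_1}
 \le\eta\left\{1+\frac{6K_1(2v_H+1)}{k_1}\right\}.
\]
Adding the offers that are not quiet, each firm offers more than $h$ with probability at most $K_2\eta$. The constant $K_2$ is independent of $\eta$, $\eps$, and the equilibrium.

Choose $\eta<1/2$ with $K_2\eta\le1/2$. Both offers then lie in $[0,h]$ with probability at least $1/4$, and every such pair is informative. This contradicts $\iota(\mu)\le\eta^2\omega<1/4$. Therefore $\iota(\mu)>\eta^2\omega$, which completes the proof of \eqref{eq:iota}.

\subsection{Posterior errors}

Condition on the true state. This does not change the probabilities $\iota(\mu)$, since prices and lotteries depend only on the public history. These probabilities are positive, so there are infinitely many informative spells. Put $r=\eps^2$ with hidden defaults and $r=\eps$ with observed defaults.

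Let $X_l$ be the log odds of the true state at the start of the $l$th informative spell. The conditional mean of $X_{l+1}-X_l$ is the expected sum of the divergences of the observations in that spell. A spell contains an arrival with probability $\lambda/(\lambda+\alpha)$ and has $\lambda/\alpha$ arrivals on average. By Appendix~\ref{app:info}, the conditional mean lies in $[k_3r,K_3r]$ for positive constants independent of $\eps$ and the equilibrium. Let $Y_l$ be the sum of the first $l-1$ conditional means. Since $|X_{l+1}-X_l|\le3L$, the strong law for bounded martingale differences gives $X_l=Y_l+o(l)$ almost surely.

Let the $l$th informative spell begin at reset $n_l$, and put $T_l=n_l-n_{l-1}$, with $n_0=0$. Conditionally on the history at the end of the previous informative spell, $T_l$ is geometric. Its success probability $\iota_l$ satisfies $\log\iota_l=-X_l+O(1)$ by \eqref{eq:iota}. Each of the events $\iota_lT_l<l^{-2}$ and $\iota_lT_l>l^2$ has probability at most $l^{-2}$. The Borel--Cantelli lemma gives $\log T_l=Y_l+o(l)$. Since $Y_l$ is increasing with bounded increments,
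\[
 \log n=Y_l+o(l),\qquad \log e_n=-Y_l+o(l)\qquad\text{for }n_{l-1}<n\le n_l .
\]
As $Y_l$ is of order $rl$, we obtain $\log e_n/\log n\to-1$. Moreover, the number of informative spells among the first $n$ is of order $(\log n)/r$.

By L\'evy's extension of the Borel--Cantelli lemma, when infinitely many adapted events occur, their count is asymptotic to the sum of their conditional probabilities. By \eqref{eq:iota}, that sum is eventually of order $(e_1+\dots+e_n)/\eps$. Hence $e_1+\dots+e_n$ is of order $(\eps/r)\log n$, with constants independent of $\eps$ and the equilibrium. This proves Proposition~\ref{prop:speed}.

\section{Voluntary participation}\label{app:vol}

\subsection{Plans, existence, and silent beliefs}

There are still finitely many plans. The signals leading to an $A$ purchase form an upper set, and those leading to a $B$ purchase form a lower set. An informative plan therefore changes the belief with positive probability and gives $S_i\le1-\kappa$. At fixed prices, the best choice changes at no more than two posteriors. Informative log odds thus lie in two intervals of length $2L$, and log odds move by at most $6L$ during a spell.

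Prices above $v_H$ are all equivalent, so we may restrict prices to a compact interval. Appendix~\ref{app:exist} then applies, with participation included in the plans and the actual probability of a sale replacing $\phi+\eps S_i$ in \eqref{eq:U}.

For nonnegative offers, \eqref{eq:three} remains valid. The two purchase surpluses sum to $u_A+u_B\ge0$ after every signal, so the gain from comparing is unchanged, and every purchase used in its proof has positive surplus. In the window, $S_i\ge\kappa$ also remains valid.

Now let prices be chosen simultaneously, with $c<I(\mu)$ and $\iota(\mu)=0$. Values are positive, while a negative offer sells nothing under a silent plan. Offers are therefore nonnegative. The first two steps of Section~\ref{sec:ladder} apply to positive offers, which captives strictly accept. Hence supports are finite, and each positive offer of firm $i$ is $w_i$ above a rival offer. After relabeling, $B$ uses an initial segment of $0,w,2w,\dots$, and $A$ uses an initial segment of $w_A,w_A+w,\dots$.

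Let $m>0$ be the probability of $w_A$, and put $\ell=\phi R_B-V_B(\mu)$. The zero offer never wins, so $\ell\ge0$. Either $m=1$, or $B$ uses $w$ and $V_B(\mu)=(R_B-w)(\phi+\eps m)$. Therefore
\begin{equation}
 \ell+\eps mR_B\ge\min\{\eps v_L,\phi w\}.
 \label{eq:mass}
\end{equation}

\subsection{Repricing before every buyer}

Let $\delta$ be the discount factor. Payoffs take the form \eqref{eq:U}, with $\delta/(1-\delta)$ in place of $\alpha/\rho$, demand evaluated at $\mu$, and $\mu'$ the belief after one buyer. Arbitrarily small positive offers retain all captives, so $V_i\ge\phi R_i$ at every belief. This guarantee is positive at interior beliefs even if $v_L=0$.

At a silent belief with $c<I(\mu)$, we thus have $\ell=0$ and $b_B\ge0$. A small offer $x>0$ yields at least $(R_B-x)(\phi+\eps\pi m/2)>V_B(\mu)$, a contradiction. The last paragraph of Section~\ref{sec:ladder} proves part (a).

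\subsection{Synchronized Poisson resets}

Let $\eps\le1/2$, and suppose again that $c<I(\mu)$ and $\iota(\mu)=0$. Here $k$ and $K$ denote positive constants that may change between occurrences. They depend only on $v_L$, $v_H$, the signal, $\lambda$, and $\rho$.

We first show that $w\le K\eps$. At any belief $\nu$, one arrival changes the belief with variance at most $\eps\E(\nu_s-\nu)^2\le K\eps\nu^2(1-\nu)^2$. Log odds move by at most $6L$ in a spell, and $\E N\le\lambda/\rho$. A spell starting at $\nu$ therefore has $\E(\nu'-\nu)^2\le K\eps\nu^2(1-\nu)^2$. Choose $k_0\in(0,v_L]$ with $k_0\nu(1-\nu)\le w_A(\nu)/2$ for all $\nu$, and let $A$ always offer $k_0\nu(1-\nu)$. By Chebyshev's inequality, its captives buy at $\nu'$ except with probability at most $K\eps$. Concavity of $\nu(1-\nu)$ and the martingale property give
\[
 V_A(\mu)\ge\phi(R_A-w_A/2)-K\eps .
\]
Since $A$ offers $w_A$ in equilibrium, $V_A(\mu)\le(\phi+\eps)(R_A-w_A)$. Hence $w\le K\eps$.

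An offer of $\Delta e^{6L}\nu(1-\nu)$ exceeds any change in expected value during a spell starting at $\nu$. Always making this offer, or posting zero if it is infeasible, shows that $V_B(\nu)\ge\phi\{R_B(\nu)-\Delta e^{6L}\nu(1-\nu)\}$. With $\ell\ge0$ and $w\le K\eps$, this implies $b_B\ge-K\alpha\eps$ at $\mu$.

Let $B$ deviate to $x=(\kappa/4)\min\{\eps v_L,w\}$, so that $kw\le x<w$ and $x\le R_B/4$. Against offers of at least $w_A+w$, it loses silently and receives $\phi(R_B-x)$. Against $w_A$, the spell is informative. As long as both products have positive expected surplus, nobody exits, and each purchase changes log odds by at most $\eps/\phi$. Both offers are at least $k\mu(1-\mu)$, so exhausting either surplus takes at least $k/\eps$ arrivals. The probability that $N$ is this large is at most $\{\lambda/(\lambda+\rho)\}^{k/\eps}$. Against $w_A$, the firm thus receives at least
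\[
 (R_B-x)(\phi+\eps\kappa)-v_H\left(\frac{\lambda}{\lambda+\rho}\right)^{k/\eps}-K\alpha\eps
 \ge\phi(R_B-x)+\frac{\eps\kappa R_B}{2},
\]
provided $\eps$ and $\alpha$ are below suitable constants. By \eqref{eq:mass}, the deviation gains at least
\[
 \ell+\frac{\eps\kappa mR_B}{2}-\phi x\ge\frac{\kappa}{4}\min\{\eps v_L,\phi w\}>0 .
\]
This contradiction, together with the last paragraph of Section~\ref{sec:ladder}, proves part (b).

\subsection{Staggered resets}

Use the notation of Appendix~\ref{app:stag}. Under any continuation play, Doob's inequality shows that the belief stays within $\sqrt\eta$ of the nearby endpoint with probability at least $1-\sqrt\eta$. On that event every later consumer, with or without a signal, values product $i$ within $\tau$ of $R$, where $\tau=o(1)$.

Keeping a price just below $R-\tau$ therefore guarantees $\phi R-o(1)$. No consumer pays more than her conditional expected value, so a price above $R+\tau$ is worth at most $\alpha(\phi+\eps)R/(\rho+\alpha)+o(1)$. This is less than the guarantee, because \eqref{eq:slow} implies $\alpha\eps<\rho\phi$. An optimal price thus has $u_i\ge-\tau$.

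The upper bound \eqref{eq:upper} remains valid by the same participation constraint. The corresponding lower bound holds up to $o(1)$ for any price below $R-\tau$, followed at later resets by a price just below $R-\tau$. An informative plan requires $u_i\ge u_j-w$ or $u_j\le w$, since otherwise product $j$ is strictly best after every signal. In either case, a cut of size $o(1)$ raises the offer above $\max\{u_j,0\}+w+c+\tau$ and wins all inspectors. The comparison of scores in Appendix~\ref{app:stag} is therefore unchanged. Replacing $3L$ by $6L$ in its last step proves part (c).

\begin{thebibliography}{99}\small
\bibitem[Arieli et~al.(2022)]{AKS2022} Arieli, I., M. Koren, and R. Smorodinsky (2022). The implications of pricing on social learning. \emph{Theoretical Economics} 17, 1761--1802.
\bibitem[Avery and Zemsky(1998)]{AZ1998} Avery, C. and P. Zemsky (1998). Multidimensional uncertainty and herd behavior in financial markets. \emph{American Economic Review} 88, 724--748.
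\bibitem[Bikhchandani et~al.(1992)]{BHW1992} Bikhchandani, S., D. Hirshleifer, and I. Welch (1992). A theory of fads, fashion, custom, and cultural change as informational cascades. \emph{Journal of Political Economy} 100, 992--1026.
\bibitem[Bose et~al.(2006)]{Bose2006} Bose, S., G. Orosel, M. Ottaviani, and L. Vesterlund (2006). Dynamic monopoly pricing and herding. \emph{RAND Journal of Economics} 37, 910--928.
\bibitem[Bose et~al.(2008)]{Bose2008} Bose, S., G. Orosel, M. Ottaviani, and L. Vesterlund (2008). Monopoly pricing in the binary herding model. \emph{Economic Theory} 37, 203--241.
\bibitem[Calvo(1983)]{Calvo1983} Calvo, G. (1983). Staggered prices in a utility-maximizing framework. \emph{Journal of Monetary Economics} 12, 383--398.
\bibitem[Che and Gale(2000)]{CG2000} Che, Y.-K. and I. Gale (2000). Difference-form contests and the robustness of all-pay auctions. \emph{Games and Economic Behavior} 30, 22--43.
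\bibitem[Federgruen(1978)]{Federgruen1978} Federgruen, A. (1978). On $N$-person stochastic games with denumerable state space. \emph{Advances in Applied Probability} 10, 452--471.
\bibitem[Gelder et~al.(2022)]{GKR2022} Gelder, A., D. Kovenock, and B. Roberson (2022). All-pay auctions with ties. \emph{Economic Theory} 74, 1183--1231.
\bibitem[Goeree et~al.(2006)]{GPR2006} Goeree, J., T. Palfrey, and B. Rogers (2006). Social learning with private and common values. \emph{Economic Theory} 28, 245--264.
\bibitem[Lukyanov and Azova(2026)]{LA2026} Lukyanov, G. and A. Azova (2026). Costly comparison and informational inertia. arXiv:2509.01263, version dated October 2026.
\bibitem[Maskin and Tirole(1988)]{MT1988} Maskin, E. and J. Tirole (1988). A theory of dynamic oligopoly, II: Price competition, kinked demand curves, and Edgeworth cycles. \emph{Econometrica} 56, 571--599.
\bibitem[Moscarini and Ottaviani(2001)]{MO2001} Moscarini, G. and M. Ottaviani (2001). Price competition for an informed buyer. \emph{Journal of Economic Theory} 101, 457--493.
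\bibitem[Mueller-Frank and Pai(2016)]{MFP2016} Mueller-Frank, M. and M. Pai (2016). Social learning with costly search. \emph{American Economic Journal: Microeconomics} 8(1), 83--109.
\bibitem[Narasimhan(1988)]{Narasimhan1988} Narasimhan, C. (1988). Competitive promotional strategies. \emph{Journal of Business} 61, 427--449.
\bibitem[Peres et~al.(2020)]{Peres2020} Peres, Y., M. R\'acz, A. Sly, and I. Stuhl (2020). How fragile are information cascades? \emph{Annals of Applied Probability} 30, 2796--2814.
\bibitem[Sayedi(2018)]{Sayedi2018} Sayedi, A. (2018). Pricing in a duopoly with observational learning. Working paper, University of Washington.
\bibitem[Simon and Zame(1990)]{SZ1990} Simon, L. and W. Zame (1990). Discontinuous games and endogenous sharing rules. \emph{Econometrica} 58, 861--872.
\bibitem[Smith and S{\o}rensen(2000)]{SS2000} Smith, L. and P. S{\o}rensen (2000). Pathological outcomes of observational learning. \emph{Econometrica} 68, 371--398.
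\bibitem[Varian(1980)]{Varian1980} Varian, H. (1980). A model of sales. \emph{American Economic Review} 70, 651--659.
\end{thebibliography}

\end{document}
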